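# What Waves Cost: Sharp Rates for On–Off Advertising on One Channel under Nonlinear Social Influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eshghi et al. showed that, under linear consensus dynamics on $n$ agents, an advertising budget is best spent in on–off waves with at most $n-1$ switches. We determine how much of this survives when peer influence is a nonlinear function of opinion differences. We treat one channel with positive total reach, a linear cost and objective, and a constant drift. The network is any connected undirected graph, and the influence function is any smooth, odd, nonlinear function with positive derivative. The answer depends on one combinatorial quantity $q$, the branching depth of the channel. The bound $n-1$ survives if the channel affects all agents equally, or if the network is a path and the channel singles out one end. In every other case it fails. The best campaign with $k$ switches then loses $O(k^{-2q})$ on every instance and, for each sufficiently short horizon, $\Omega(k^{-2q})$ on an open set of instances. When $q$ is even, as for a leaf of a four-agent star, there is an open set of instances on which every optimal campaign switches infinitely often.

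## I. Introduction

An advertiser who wants to move a network's opinions by a fixed date must decide when to spend. Eshghi, Preciado, Sarkar, Venkatesh, Zhao, D'Souza and Swami [1] answered this question for linear consensus dynamics. Apart from degenerate cases, each channel should run at full rate or not at all, and should switch at most $n-1$ times. This reduces the design of a campaign to the choice of finitely many dates.

Linearity means that twice the disagreement produces exactly twice the pull. The authors of [1] note that trust may depend on the opinions expressed, and they name nonlinear influence as a direction for further work. We ask on which networks their theorem extends in this direction, and how much is lost on the others by insisting on waves.

There are two difficulties. First, the maximum principle describes exact optima, whereas we must compare the optimum with every campaign that has $k$ switches. Second, a single counterexample might be a degenerate case of the kind that [1] sets aside. We therefore want a lower bound that survives perturbation of the data, even though the perturbed optimum is unknown and may switch infinitely often.

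*Contributions:* We consider one channel, a linear cost and objective, and a constant drift, under Assumptions 1 and 2 below. To the network and the channel we attach a number $q\in\{1,2,\dots,\infty\}$, found by a breadth-first search on edges. The bound of [1] holds for all instances exactly when $q=\infty$.

For finite $q$, the loss from using $k$ switches is always $O(k^{-2q})$. For short horizons it is $\Omega(k^{-2q})$ on an open set of initial opinions, drifts, objectives and budgets. The exponent does not depend on the edge weights or on the influence function, however close that function is to linear. For even $q$, there is an open set on which no optimum exists among the piecewise continuous controls used in [1].

## II. Literature Review

*Campaigns in networks:* Morărescu et al. [2] divide a budget among agents and successive campaigns in a consensus network. Hegselmann et al. [3] study discrete-time campaigns, including under bounded confidence. Ron, Margaliot and Branicky [4] switch between linear consensus protocols and give an example with no bang-bang optimum. Dalin, Ovseevich and Margaliot [5] study switch counts for linear systems with complex eigenvalues. The choice between pulsed and even spending in an aggregate market goes back to Sasieni [6]. Our dynamics are the nonlinear consensus protocol of [7] with an advertising input.

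*Approximation by bang-bang controls:* For general control-affine systems, rounding gives error $O(1/k)$ [8]. Matching moments gives second-order schemes under structural assumptions [9]. At the other extreme, Krener [10] and Sussmann [11] give Lie bracket conditions under which bang-bang controls lose nothing. Our rates lie between these results. Lemma 3 is a version of Sussmann's zero-counting argument. The device of fixing some moments and maximizing the next one comes from Markov–Krein theory [12]. The result for paths is an application of Schwarz's theory of totally positive differential systems [13], [14].

*Singular arcs and chattering:* We use Kelley's idea of treating a state variable as the control [15]. Optimal controls with infinitely many switches were found by Fuller, and their structural stability was studied by Kupka and by Zelikin and Borisov [16]. The last step of Appendix E is the classical parity obstruction at a junction with a singular arc [17].

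To our knowledge, the classification of networks, the upper bound for $q\ge2$, and the matching lower bound on an open set are new.

## III. System Model Description

### A. Notation

The network $G=(V,E)$ is a simple connected graph on $n\ge2$ agents, with weight $a_{ij}=a_{ji}>0$ on each edge and $a_{ij}=0$ otherwise. We write $\mathbf 1$ for the all-ones vector and $\boldsymbol\delta_i$ for the $i$-th unit vector. An edge $\sigma=\{i,j\}$ has incidence vector $\mathbf g_\sigma=\pm(\boldsymbol\delta_i-\boldsymbol\delta_j)$.

### B. Dynamics

The channel has gain $b_i$ on agent $i$ and is used at rate $u(t)$. With a constant drift $\mathbf e$, opinions follow
$$\dot x_i=\sum_j a_{ij}\,\phi(x_j-x_i)+b_iu+e_i,\qquad \mathbf x(0)=\mathbf x_0.\tag{1}$$
The model of [1] has $\phi(s)=s$.

**Assumption 1.** The function $\phi$ is $C^\infty$, odd and not linear, and $\phi'>0$ everywhere.

Examples are $\tanh s$ and $s+\varepsilon s^3$ for any $\varepsilon>0$.

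**Assumption 2.** The total reach $\sum_i b_i$ is positive.

In vector form, $\dot{\mathbf x}=\mathbf F(\mathbf x)+\mathbf bu+\mathbf e$, where
$$\mathbf F(\mathbf x)=-\sum_{\sigma\in E}a_\sigma\,\phi(\langle\mathbf g_\sigma,\mathbf x\rangle)\,\mathbf g_\sigma .\tag{2}$$
The Jacobian of $\mathbf F$ is minus the Laplacian with weights $a_{ij}\phi'(x_i-x_j)$. Hence solutions exist for all $t\ge0$, and two solutions under the same control never move apart in the Euclidean norm.

### C. Admissible Control Strategies

A *control* is a measurable function $u:[0,T]\to[0,1]$. It is *feasible* if its cost $\int_0^Tu\,dt$ is at most the budget $r>0$. A *$k$-switch campaign* is a control with values in $\{0,1\}$ that changes value at most $k$ times. Controls that agree almost everywhere are identified.

### D. Problem Statement

The objective is $J(u)=\langle\mathbf p,\mathbf x(T)\rangle$, with all $p_i>0$. Given the network, the channel, $\phi$ and $T$, an *instance* is a tuple $(\mathbf x_0,\mathbf e,\mathbf p,r)$. The maximum $J^*$ over feasible controls is attained, because they form a weak-* compact set on which $J$ is continuous. We study the loss
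$$\Delta_k=J^*-\sup\{J(u): u\text{ is a feasible }k\text{-switch campaign}\}.$$

## IV. Results

### A. Preliminaries

**Definition 1.** Let $E_1$ be the set of edges $\{i,j\}$ with $b_i\ne b_j$. Let $E_{j+1}$ be the set of edges outside $E_1\cup\dots\cup E_j$ that share an endpoint with an edge of $E_j$. The *branching depth* $q$ is the least $j$ with $|E_j|\ge2$, or $\infty$ if there is none.

For a channel that reaches a single agent, $q=1$ if that agent has at least two neighbors. If the agent is a leaf, $q$ is one plus its distance to the nearest agent of degree at least three.

**Lemma 1.** *We have $q=\infty$ if and only if $\mathbf b$ is constant, or $G$ is a path and $\mathbf b$ is constant except at one end.*

*If $2\le q<\infty$, the edges in $E_1,\dots,E_{q-1}$ form a path, called the stem. Each edge of $E_q$ has one endpoint off the stem, and these endpoints are distinct.*

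*Proof.* If $E_1$ is a single edge, that edge is a bridge, since $\mathbf b$ is constant along every path avoiding it. If also $|E_2|=1$, one endpoint of the bridge is a leaf and the other has degree two. Each further one-edge layer extends this pendant path through an agent of degree two. When $E_1\neq\emptyset$, the layers exhaust $E$. Both claims follow. ∎

### B. Structural Results

**Theorem 1.** *Fix a weighted network, a channel and an influence function satisfying Assumptions 1 and 2.*

1. *If $q=\infty$, then $\Delta_{n-1}=0$ for every horizon and instance.*
2. *If $q<\infty$, then for every horizon and instance there is a $C$ such that $\Delta_k\le Ck^{-2q}$ for all $k\ge1$.*
3. *If $q<\infty$, then for every sufficiently small $T$ there are a nonempty open set of instances and a $c>0$ such that, on this set, $\Delta_k\ge ck^{-2q}$ for all $k\ge1$.*
4. *If $q$ is finite and even, the open set in part 3 can be chosen so that every optimal control switches between $0$ and $1$ infinitely often.*

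The four parts are proved in Appendices A, C, D and E, respectively.

**Remark 1.** The proof of part 2 shows more. Every control can be replaced by a $k$-switch campaign of exactly the same cost whose terminal opinions differ by $O(k^{-2q})$. The upper bound therefore also holds for the sigmoid objectives of [1].

**Remark 2.** Because the set in part 3 is open, no genericity condition on the instance restores the theorem of [1]. A short horizon is equivalent to a fixed horizon with all weights and gains scaled down by a common factor.

### C. A Four-Agent Example

The following case shows where the exponent comes from. Take a star with center 2, unit weights, a channel reaching only leaf 1, $\phi(s)=s+\varepsilon s^3$, and $e_3=e_4$. Here $q=2$. For $\rho=(x_3-x_4)/2$ and $v=x_2-(x_3+x_4)/2$, equation (1) gives
$$\dot\rho=-\rho-\varepsilon\rho^3-3\varepsilon\rho v^2 .$$

With $\mathbf p=(1,1,\tfrac32,\tfrac12)$ we have $J=\sum_ix_i(T)+\rho(T)$, and the first term is determined by the cost. If $\rho(0)>0$, the advertiser wants to hold $v$ at zero. The control first appears in $\ddot v$, so waves of length $1/k$ leave a ripple of order $k^{-2}$ in $v$. The nonlinearity squares this ripple.

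## V. Extension to Several Channels

Let channel $l\in\{1,\dots,m\}$ have gain vector $\mathbf b_l$, rate $u_l\in[0,1]$ and unit price $v_l>0$. Define $\Delta_k$ by allowing $k$ switches on each channel.

**Proposition 1.** *Under Assumption 1, every instance has $\Delta_k=O(k^{-2})$. Suppose that channel 1 satisfies Assumption 2, has finite depth $q$, and has $v_1=1$. Then Theorem 1.3 remains true whenever the other prices are sufficiently high.*

Thus the worst-case order is exactly $k^{-2}$ as soon as one channel of positive reach has depth one.

*Proof.* Put $\xi_l(t)=\int_0^tu_l$ and $\mathbf y=\mathbf x-\sum_l\xi_l\mathbf b_l$. On an interval of length $\ell$, replace each $u_l$ by a single pulse with the same mass and barycenter. The change in $\xi_l$ vanishes at both ends and has mean zero. The proof of Lemma 2 below applies with $q=1$ and vector $\xi$, and gives an error $O(\ell^3)$. Summing as in Appendix C proves the first claim.

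On the instances of Appendix D, $r<T$. The marginal effect of channel 1 is at least $\beta/2>0$, and that of every other channel is at most some $M$ in absolute value. Given a $k$-switch campaign, shut off the other channels and use the freed budget to lengthen the waves of channel 1, starting one at time zero if there is none. If all other prices are at least $2M/\beta$, this does not lower $J$. So the extra channels do not raise the best $k$-switch value, and they cannot lower $J^*$. ∎

## VI. Summary and Discussion

Under our assumptions, the wave theorem of [1] extends to nonlinear peer influence only for uniform channels and for paths driven from one end. In all other cases, the worst-case loss from $k$ switches has order $k^{-2q}$.

The constants depend on the network, the influence function and the horizon, and we make no claim about their growth with $n$. The exact exponent for several channels, none of depth one, remains open.

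## Appendix A: Proof of Theorem 1.1

We use the following theorem of Schwarz [13], [14]. If $\mathbf A(t)$ is a continuous tridiagonal $N\times N$ matrix with positive sub- and superdiagonal entries, then the first coordinate of a nonzero solution of $\dot{\mathbf D}=\mathbf A\mathbf D$ has at most $N-1$ zeros.

If $\mathbf b$ or $\mathbf p$ is constant, $J$ depends only on the cost, so one switch suffices. Otherwise, by Lemma 1, $G$ is the path $1,\dots,n$ and $b_1\ne b_2=\dots=b_n$.

Apply the maximum principle to an optimal control. In the abnormal case, $u\equiv0$. In the normal case, $u$ is $1$ where $\langle\boldsymbol\lambda,\mathbf b\rangle-\nu$ is positive and $0$ where it is negative. Here $\nu$ is constant, $\boldsymbol\lambda(T)=\mathbf p$, and $\dot{\boldsymbol\lambda}=\mathbf L(t)\boldsymbol\lambda$ for the path Laplacian with weights $\omega_j=a_{j,j+1}\phi'(x_j-x_{j+1})>0$.

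The $n-1$ differences $D_j=\lambda_j-\lambda_{j+1}$ are not all zero. With out-of-range terms omitted, they satisfy
$$\dot D_j=2\omega_jD_j-\omega_{j-1}D_{j-1}-\omega_{j+1}D_{j+1}.$$
Schwarz's theorem, applied in reversed time, shows that $D_1$ has at most $n-2$ zeros. The switching function has derivative $(b_1-b_2)\omega_1D_1$, so it has at most $n-1$ zeros. ∎

## Appendix B: Coordinates Along the Stem

From now on $q<\infty$, and $\mathcal P$ denotes the polynomials of degree less than $q$.

Let $\mathbf g_0=\mathbf b$. For $1\le j<q$, let $\mathbf g_j$ be the incidence vector of the edge in $E_j$. Definition 1 gives, for $1\le j\le q$,
$$\langle\mathbf g_\sigma,\mathbf g_{j-1}\rangle\neq0\ \text{ if }\sigma\in E_j,\qquad \langle\mathbf g_\sigma,\mathbf g_{j-1}\rangle=0\ \text{ if }\sigma\in E_i,\ i>j.\tag{3}$$
Choose signs so that $\langle\mathbf g_j,\mathbf g_{j-1}\rangle<0$ for $1\le j<q$. Let $Y$ be the orthogonal complement of $\mathbf g_1,\dots,\mathbf g_{q-1}$, and let $\Pi$ be the orthogonal projection onto $Y$.

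Fix a constant $\theta$, put $z_1(t)=\int_0^t(u-\theta)$, and write
$$\mathbf x=z_1\mathbf g_0+z_2\mathbf g_1+\dots+z_q\mathbf g_{q-1}+\mathbf y,\qquad \mathbf y\in Y.$$
Set $\xi=z_q$ and $X=(\mathbf z,\mathbf y)$. The vector $\mathbf x-z_1\mathbf b$ has derivative $\mathbf F(\mathbf x)+\mathbf d$, where $\mathbf d=\mathbf e+\theta\mathbf b$.

For $j<q$, (2) and (3) show that $\partial\mathbf F/\partial z_j$ is a combination of $\mathbf g_1,\dots,\mathbf g_j$ with a positive coefficient on $\mathbf g_j$. The dynamics therefore take the form
$$\dot z_1=u-\theta,\qquad \dot z_j=F_j(z_{j-1},\dots,z_q,\mathbf y)\quad(2\le j\le q),\qquad \dot{\mathbf y}=\mathbf H(\xi,\mathbf y),\tag{4}$$
with $\partial F_j/\partial z_{j-1}>0$ and $\mathbf H=\Pi(\mathbf F+\mathbf d)$.

By (4), the map $X\mapsto(\xi,\dot\xi,\dots,\xi^{(q-1)},\mathbf y)$ is triangular and is a local diffeomorphism. Moreover,
$$\xi^{(q)}=\alpha(X)+\gamma(X)u,\tag{5}$$
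where $\alpha$ and $\gamma$ are smooth and $\gamma>0$.

Subscripts on $\mathbf H$ denote partial derivatives. Along a trajectory, define $\mathbf R_0=\mathbf H_\xi$ and $\mathbf R_{i+1}=\dot{\mathbf R}_i-\mathbf H_{\mathbf y}\mathbf R_i$. By induction, for $1\le i\le q$, $\mathbf R_i$ is $\mathbf H_{\xi\xi}\xi^{(i)}$ plus a smooth function of $\xi,\dots,\xi^{(i-1)},\mathbf y$. So $\mathbf R_0,\dots,\mathbf R_{q-1}$ are smooth functions of $X$, and for a smooth $\mathbf Q$,
$$\mathbf R_q=\mathbf Q(X)+u\,\gamma(X)\,\mathbf H_{\xi\xi}.\tag{6}$$

In the next two lemmas, $I=[t_0,t_1]$ has length $\ell\le1$. The constants are uniform over all controls, and over states and drifts in a fixed compact set.

**Lemma 2.** *Let two controls on $I$ produce trajectories $X$ and $\hat X$ from the same state, and put $\zeta=\hat\xi-\xi$. Let $\boldsymbol\lambda=O(1)$ solve $\dot{\boldsymbol\lambda}=-\mathbf H_{\mathbf y}^T\boldsymbol\lambda$ in $Y$ along $X$, and put $K=\langle\boldsymbol\lambda,\mathbf H_\xi\rangle$. Then $K^{(q)}=\langle\boldsymbol\lambda,\mathbf R_q\rangle$, and*
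$$\langle\boldsymbol\lambda,\hat{\mathbf y}-\mathbf y\rangle(t_1)=\int_I\Big(K\zeta+\tfrac12\langle\boldsymbol\lambda,\mathbf H_{\xi\xi}\rangle\zeta^2\Big)dt+O(\ell^{2q+2}).\tag{7}$$
*If $\zeta$ is orthogonal to $\mathcal P$ in $L^2(I)$, then $|\hat{\mathbf y}(t_1)-\mathbf y(t_1)|=O(\ell^{2q+1})$.*

*Proof.* By (5), $\zeta^{(q)}$ is bounded, and the lower derivatives vanish at $t_0$. So $\zeta=O(\ell^q)$, and Gronwall's inequality gives $\hat{\mathbf y}-\mathbf y=O(\ell^{q+1})$. We have
$$\frac{d}{dt}\langle\boldsymbol\lambda,\hat{\mathbf y}-\mathbf y\rangle=\big\langle\boldsymbol\lambda,\ \mathbf H(\hat\xi,\hat{\mathbf y})-\mathbf H(\xi,\mathbf y)-\mathbf H_{\mathbf y}(\hat{\mathbf y}-\mathbf y)\big\rangle.\tag{8}$$
By Taylor's formula, this is the integrand in (7) up to $O(\ell^{2q+1})$.

Differentiation gives $K^{(i)}=\langle\boldsymbol\lambda,\mathbf R_i\rangle$ for $i\le q$. Hence $K$ is within $O(\ell^q)$ of a member of $\mathcal P$. The last claim follows from (7) by letting $\boldsymbol\lambda(t_1)$ range over the unit vectors of $Y$. ∎

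**Lemma 3.** *Let $P$ be a polynomial of degree at most $q$. Along a trajectory on $I$, let $\psi_1,\dots,\psi_q,\boldsymbol\lambda$ solve the costate equations of the Hamiltonian*
$$\psi_1(u-\theta)+\sum_{j=2}^q\psi_jF_j+\langle\boldsymbol\lambda,\mathbf H\rangle+P(t)\xi .\tag{9}$$
*Put $\psi_{q+1+i}=\langle\boldsymbol\lambda,\mathbf R_i\rangle+P^{(i)}$ for $0\le i\le q$, and $\boldsymbol\psi=(\psi_1,\dots,\psi_{2q})^T$. For sufficiently small $\ell$, there is a lower triangular matrix $\boldsymbol\Lambda(t)=\mathbf I+O(\ell)$ such that $\tilde{\boldsymbol\psi}=\boldsymbol\Lambda^{-1}\boldsymbol\psi$ and $\tilde\psi_{2q+1}=\psi_{2q+1}$ satisfy*
$$\dot{\tilde\psi}_j=c_j(t)\,\tilde\psi_{j+1}\qquad(1\le j\le2q),\tag{10}$$
*where $c_j<0$ for $j\le q$ and $c_j>0$ for $j>q$.*

*Proof.* By (4), each $\dot\psi_j$ is a multiple of $\psi_{j+1}$ plus a combination of $\psi_1,\dots,\psi_j$ with bounded coefficients. The multiple is $-\partial F_{j+1}/\partial z_j$ for $j<q$, it is $-1$ for $j=q$, and it is $1$ for $j>q$. The last case uses
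$$\dot{\boldsymbol\lambda}=-\mathbf H_{\mathbf y}^T\boldsymbol\lambda-\sum_{i=2}^q\psi_i\nabla_{\mathbf y}F_i .$$
Thus $\dot{\boldsymbol\psi}=\mathbf A\boldsymbol\psi+\psi_{2q+1}\boldsymbol\delta_{2q}$, where $\mathbf A$ is bounded and vanishes above its superdiagonal.

Let $[\cdot]_-$ denote the lower triangular part of a matrix, including the diagonal. For small $\ell$, the equation
$$\dot{\boldsymbol\Lambda}=\boldsymbol\Lambda[\boldsymbol\Lambda^{-1}\mathbf A\boldsymbol\Lambda]_-,\qquad\boldsymbol\Lambda(t_0)=\mathbf I,$$
has a lower triangular solution $\mathbf I+O(\ell)$ on $I$. In the equation for $\tilde{\boldsymbol\psi}$, only two kinds of term remain: the superdiagonal entries $A_{j,j+1}\Lambda_{j+1,j+1}/\Lambda_{jj}$, and the forcing $\psi_{2q+1}\boldsymbol\delta_{2q}/\Lambda_{2q,2q}$. ∎

## Appendix C: Proof of Theorem 1.2

Take $\theta=0$, any control $\bar u$ with trajectory $\bar X$, and a short interval $I=[t_0,t_1]$ of length $\ell$. Consider the controls on $I$ whose trajectories start at $\bar X(t_0)$ and satisfy
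$$\mathbf z(t_1)=\bar{\mathbf z}(t_1),\qquad \xi-\bar\xi\perp\mathcal P\ \text{ in }L^2(I).\tag{11}$$
They form a weak-* compact set containing $\bar u$. Let $u$ maximize $\int_I(t-t_1)^q\xi\,dt$ over this set.

The maximum principle gives costates for (9), with a polynomial $P$ collecting the multipliers of the objective and the moment constraints. Since $\mathbf y(t_1)$ is free, $\boldsymbol\lambda(t_1)=0$. The numbers
$$\psi_1(t_1),\dots,\psi_q(t_1),\ P(t_1),\dots,P^{(q)}(t_1)\tag{12}$$
are therefore not all zero, and we scale the largest absolute value to one. The control is $1$ where $\psi_1>0$ and $0$ where $\psi_1<0$.

Now $\boldsymbol\lambda=O(\ell)$, so $\tilde\psi_1,\dots,\tilde\psi_{2q+1}$ stay within $O(\ell)$ of the respective numbers in (12). For small $\ell$, one of them has a strict constant sign. By (10) and Rolle's theorem, $\tilde\psi_1$, and hence $\psi_1$, has at most $2q$ zeros. So $u$ is a $2q$-switch campaign on $I$.

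By (11), $u$ has the same cost as $\bar u$ on $I$. By (11) and Lemma 2, $|\mathbf x(t_1)-\bar{\mathbf x}(t_1)|=O(\ell^{2q+1})$.

Divide $[0,T]$ into $N=\lfloor k/(2q+1)\rfloor$ equal intervals and concatenate these campaigns. The result has at most $k$ switches and the same cost as $\bar u$. Solutions under a common control never move apart, so the terminal error is at most the sum of the local errors, which is $O(N^{-2q})$. For the finitely many $k$ for which the intervals are too long, use a single wave starting at time zero and enlarge the constant. Taking $\bar u$ optimal completes the proof. ∎

## Appendix D: Proof of Theorem 1.3

We construct a reference instance whose optimal rate is close to $1/2$. We then show that, on every nearby instance, a nearly optimal $k$-switch campaign can be improved by smoothing it. The smoothing rests on the following lemma, proved in Appendix F.

**Lemma 4.** *There are $\varepsilon_1,c_1>0$, depending only on $q$, with the following property. Suppose that $w^{(q)}=\pm1$ on $[0,T]$ with at most $k$ switches, and that $\int_0^Tw^2\le\varepsilon_1T^{2q+1}$. Then there are finitely many disjoint intervals $I_i\subset[0,T]$ with*
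$$S:=\sum_i|I_i|^{2q+1}\ge c_1T^{2q+1}k^{-2q},$$
*and on each $I_i$ a function $\zeta_i$ with Lipschitz $(q-1)$-th derivative, such that:*

- *(a) $\zeta_i,\dots,\zeta_i^{(q-1)}$ vanish at both ends of $I_i$;*
- *(b) $\zeta_i\perp\mathcal P$ in $L^2(I_i)$;*
- *(c) $|(w+\zeta_i)^{(q)}|\le1/2$;*
- *(d) $\int_{I_i}(2w\zeta_i+\zeta_i^2)\le-c_1|I_i|^{2q+1}$.*

**Step 1: a state at which ripples are harmful.** Put $\kappa_\sigma=\langle\mathbf g_\sigma,\mathbf g_{q-1}\rangle$. By (2) and (3),
$$\mathbf H_\xi=-\Pi\sum_{\sigma\in E_q}a_\sigma\kappa_\sigma\phi'(\langle\mathbf g_\sigma,\mathbf x\rangle)\mathbf g_\sigma,\qquad \mathbf H_{\xi\xi}=-\Pi\sum_{\sigma\in E_q}a_\sigma\kappa_\sigma^2\phi''(\langle\mathbf g_\sigma,\mathbf x\rangle)\mathbf g_\sigma .$$
By Assumption 1, $\phi''(0)=0$ and $\phi''(s)\ne0$ for some $s$. We claim that, for a suitable agent $i$, $\mathbf H_{\xi\xi}$ is not a multiple of $\mathbf H_\xi$ at $\mathbf x^0=s\boldsymbol\delta_i$.

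If $q\ge2$, let $i$ and $i'$ be the off-stem endpoints of two edges of $E_q$. The projection $\Pi$ does not change off-stem coordinates. So $\mathbf H_{\xi\xi}$ is nonzero at $i$ and zero at $i'$, whereas $\mathbf H_\xi$ is nonzero at $i'$.

If $q=1$, connectivity gives agents $i_+$ and $i_-$, of maximal and minimal gain, that are endpoints of edges in $E_1$. The entries of $\mathbf H_\xi$ at these two agents have strictly opposite signs. Since $|E_1|\ge2$, some third agent $i$ is an endpoint of an edge in $E_1$. Then
$$\mathbf H_{\xi\xi}=-\phi''(s)\sum_ja_{ij}(b_i-b_j)^2(\boldsymbol\delta_i-\boldsymbol\delta_j).$$
This vector is nonzero, and its entries at $i_+$ and $i_-$ have a nonnegative product. The claim follows.

Let $X^0$ be the coordinates of $\mathbf x^0$ with $z_1=0$, and put $\gamma^0=\gamma(X^0)$. By the claim, there is $\mathbf p^0\in Y$ with
$$\langle\mathbf p^0,\mathbf H_\xi\rangle=0,\qquad\langle\mathbf p^0,\mathbf H_{\xi\xi}\rangle=-1\qquad\text{at }X^0.\tag{13}$$
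Adding a multiple of $\mathbf 1$ to $\mathbf p^0$ preserves (13). By Assumption 2, we may thus arrange that $\mathbf p^0$ is positive and that $\beta:=\langle\mathbf p^0,\mathbf b\rangle>0$.

**Step 2: the reference instance.** We will choose $\mathbf d$ in the span of $\mathbf g_1,\dots,\mathbf g_{q-1}$, so the choice does not affect $\mathbf H$. By (13), the equation $\langle\boldsymbol\lambda,\mathbf H_\xi(\xi,\mathbf y)\rangle=0$ locally determines $\xi$ as a smooth function of $(\mathbf y,\boldsymbol\lambda)$. Substitute this function into
$$\dot{\mathbf y}=\mathbf H,\qquad\dot{\boldsymbol\lambda}=-\mathbf H_{\mathbf y}^T\boldsymbol\lambda,$$
and solve from $(\mathbf y^0,\mathbf p^0)$. This gives smooth functions $\bar z_q=\bar\xi$, $\bar{\mathbf y}$ and $\bar{\boldsymbol\lambda}$ near $t=0$.

For $j=q,\dots,2$ in turn, proceed as follows. The $\mathbf g_{j-1}$-coefficient of $\mathbf d$ enters only $F_j$, and does so additively. Choose it so that $\dot{\bar z}_j(0)=F_j(X^0)$. Since $\partial F_j/\partial z_{j-1}>0$, the equation $\dot{\bar z}_j=F_j$ then determines a smooth $\bar z_{j-1}(t)$ starting at $z^0_{j-1}$.

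Finally, put $\theta=\tfrac12-\dot{\bar z}_1(0)$, $\bar u=\theta+\dot{\bar z}_1$ and $\bar{\mathbf e}=\mathbf d-\theta\mathbf b$. We have obtained a trajectory of (1) with $\bar u(0)=1/2$. Along it, $\langle\bar{\boldsymbol\lambda},\mathbf H_\xi\rangle$ vanishes identically, and so does its $q$-th derivative $\langle\bar{\boldsymbol\lambda},\mathbf R_q\rangle$.

For small $T$, define the reference instance $(\mathbf x^0,\bar{\mathbf e},\bar{\mathbf p},\bar r)$ by $\bar{\mathbf p}=\bar{\boldsymbol\lambda}(T)$ and $\bar r=\int_0^T\bar u$. Our open set consists of the instances at distance less than $\eta=T^{2q+3}$ from it.

From here on, implied constants are independent of $T$, of $k$ and of the instance in this set. All trajectories stay within $O(T)$ of $X^0$. By (6), (13) and the vanishing just noted,
$$\langle\boldsymbol\lambda,\mathbf R_q\rangle=-\gamma^0\big(u-\tfrac12\big)+O(T)\qquad\text{whenever }\boldsymbol\lambda=\mathbf p^0+O(T).\tag{14}$$

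**Step 3: nearly optimal campaigns meet the hypothesis of Lemma 4.** Run an arbitrary control $u$ in the reference instance, whose objective we call $\bar J$, and put $\zeta=\xi-\bar\xi$. Apply (8) along the reference trajectory. The term linear in $\zeta$ vanishes, so the right side of (8) is
$$\big(-\tfrac12+O(T)\big)\zeta^2+O\big(|\zeta||\mathbf y-\bar{\mathbf y}|+|\mathbf y-\bar{\mathbf y}|^2\big).$$
Gronwall's inequality gives $\|\mathbf y-\bar{\mathbf y}\|_{L^2}=O(T)\|\zeta\|_{L^2}$. Since $\bar{\mathbf p}\in Y$, for small $T$ we obtain
$$\bar J(u)-\bar J(\bar u)\le-\tfrac14\int_0^T\zeta^2+\langle\bar{\mathbf p},\mathbf b\rangle\Big(\int_0^Tu-\bar r\Big),\qquad\langle\bar{\mathbf p},\mathbf b\rangle>0.\tag{15}$$

Now fix an instance in the open set. Its objective differs from $\bar J$ by $O(\eta)$ on every control. Scaling $\bar u$ down to fit the budget, if necessary, shows that $J^*\ge\bar J(\bar u)-O(\eta)$.

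Let $u$ be a feasible $k$-switch campaign with $J(u)\ge J^*-\eta$. Then (15) gives $\int\zeta^2=O(\eta)$. Let $w$ solve $w^{(q)}=2u-1$ with zero initial data. By (5), $\zeta=\tfrac12\gamma^0w+O(T^{q+1})$. Hence $\int w^2=O(T^{2q+3})$, and Lemma 4 applies for small $T$.

**Step 4: improving the campaign.** All trajectories now belong to the fixed instance. Put $\mathcal L(u)=J(u)-\beta\int_0^Tu$. The flow from any time to $T$ has Jacobian $\mathbf I+O(T)$, and $\mathbf p=\mathbf p^0+O(T)$. This has two consequences:

- (i) Moving the state at some time by $\mathbf v$, with the later control unchanged, changes $J$ by $\langle\mathbf p^0,\mathbf v\rangle+O(T|\mathbf v|)$.
- (ii) Any two controls satisfy $|\mathcal L(\hat u)-\mathcal L(u)|=O(T)\|\hat u-u\|_{L^1}$.

Take an interval $I_i=[t_0,t_1]$, of length $\ell$, and prescribe $\hat\xi=\xi+\tfrac12\gamma^0\zeta_i$ on it. Solve $\dot{\hat{\mathbf y}}=\mathbf H(\hat\xi,\hat{\mathbf y})$ from $\mathbf y(t_0)$, and recover $\hat X$ from $(\hat\xi,\dots,\hat\xi^{(q-1)},\hat{\mathbf y})$. This is possible because, by (a) and (c), these coordinates stay within $O(T)$ of those of $X^0$. By (5), $\hat X$ is the trajectory from $X(t_0)$ under
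$$\hat u=u+\tfrac12\zeta_i^{(q)}+O(T)=\tfrac12+\tfrac12(w+\zeta_i)^{(q)}+O(T).$$
By (c), $\hat u$ takes values in $[0,1]$. By (a), (b) and Lemma 2, $|\hat X(t_1)-X(t_1)|=O(\ell^{2q+1})$.

Apply (7) with $\boldsymbol\lambda(t_1)=\mathbf p^0$. By (14), $K+\tfrac12\gamma^0w$ is within $O(T\ell^q)$ of a member of $\mathcal P$ on $I_i$. Using (b) and (13), we get
$$\lang\mathbf p^0,\hat{\mathbf y}(t_1)-\mathbf y(t_1)\rangle=-\frac{(\gamma^0)^2}{8}\int_{I_i}(2w\zeta_i+\zeta_i^2)+O(T\ell^{2q+1}).$$
Also $\langle\mathbf p^0,\mathbf x\rangle-\beta z_1=\langle\mathbf p^0,\mathbf y\rangle$. Thus, by (d) and (i), the replacement raises $\mathcal L$ by at least $c_2\ell^{2q+1}$, with $c_2>0$ independent of small $T$. This holds whatever control is used after $t_1$. The cost changes by $O(\ell^{2q+1})$.

Make these replacements from the last interval to the first, so that each starts on the original trajectory. In total, $\mathcal L$ rises by at least $c_2S$, and the cost changes by $O(S)$.

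Restore the original cost by taking a convex combination with the constant control $0$ or $1$. This moves the control by $O(S)$ in $L^1$, so by (ii) it changes $\mathcal L$ by $O(TS)$. The resulting control is feasible and, for small $T$, has objective at least $J(u)+c_2S/2$.

Every feasible $k$-switch campaign therefore loses at least
$$\min\Big\{\eta,\ \tfrac12c_1c_2T^{2q+1}k^{-2q}\Big\}.\qquad∎$$

## Appendix E: Proof of Theorem 1.4

Since $q\ge2$, $Y$ is a proper subspace. Remove the instances with $\mathbf p\in Y$ from the set of Appendix D. What remains is open and nonempty.

Let $u$ be optimal for such an instance. The maximum principle gives costates for (9) with $P=0$. The abnormal case would force $u\equiv0$, which is not optimal by part 3. Hence
$$\boldsymbol\lambda(T)=\Pi\mathbf p,\qquad\psi_j(T)=\langle\mathbf p,\mathbf g_{j-1}\rangle\quad(2\le j\le q).$$
The equations for these costates do not involve $\psi_1$, so $\boldsymbol\lambda=\mathbf p^0+O(T)$. By (14),
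$$\psi_{2q+1}=-\gamma^0\big(u-\tfrac12\big)+O(T).\tag{16}$$
Apply Lemma 3 on $[0,T]$.

If $\psi_1$ had finitely many zeros, $u$ would be a $k$-switch campaign for some $k$, contrary to part 3. Let $t_*$ be the largest accumulation point of its zeros. By (10) and Rolle's theorem, $\tilde\psi_1,\dots,\tilde\psi_{2q}$ all vanish at $t_*$, and so do $\psi_1,\dots,\psi_{2q}$. Since $\mathbf p\notin Y$, some $\psi_j(T)$ is nonzero, and thus $t_*<T$.

The zeros of $\psi_1$ in $(t_*,T]$ are isolated, so $u$ takes only the values $0$ and $1$ there. Suppose that $u$ were constant on some interval $(t_*,t_*+\tau)$. Integrate (10) from the zero data at $t_*$. On this interval, $\psi_1$ would have the sign of $(-1)^q\psi_{2q+1}$. As $q$ is even, (16) shows that this is the sign of $\tfrac12-u$, which contradicts the maximum condition. So infinitely many switches accumulate at $t_*$. ∎

## Appendix F: Proof of Lemma 4

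By scaling, take $T=1$. Implied constants depend only on $q$.

**Choosing the intervals.** For $t\in[\tfrac13,\tfrac23]$ and $0<h\le\tfrac13$, define
$$W(t,h)=h^{-2q-1}\min_{P\in\mathcal P}\int_{t-h}^{t+h}(w-P)^2 .$$
This function is continuous in $h$. It equals a constant $W_0>0$ whenever $(t-h,t+h)$ contains no switch.

Let $\mu$ be a small constant, fixed below, with $\mu^{2q}<W_0$. Set $\varepsilon_1=\tfrac12\,9^{-2q-1}\mu^{2q}$, so that $W(t,h)<\mu^{2q}$ for $h\ge1/9$. For each $t$ that is not a switch, let $h=h(t)$ be the largest value with $W(t,h)=\mu^{2q}$. Then $h<1/9$, $W(t,3h)\le\mu^{2q}$, and $(t-h,t+h)$ contains a switch.

By the Vitali covering lemma, the intervals $[t-3h,t+3h]$ have a disjoint subfamily of total length at least $1/15$. Each member contains a switch, so there are at most $k$ members. Inside each one we will choose an interval $I_i$ with at least two thirds of its length. Convexity then gives $S\ge(2/45)^{2q+1}k^{-2q}$.

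**Choosing the endpoints.** Rescale one member to $[-3,3]$, keeping $|w^{(q)}|=1$. Given (b), the other conclusions are unaffected by subtracting a member of $\mathcal P$ from $w$. We may therefore assume that $\int_{-3}^3w^2=O(\mu^{2q})$.

Each of $[-3,-2]$ and $[2,3]$ then contains an interval of length $\mu$ on which $\int w^2=O(\mu^{2q+1})$. On such an interval, $w$ is within $\mu^q$ of its Taylor polynomial of degree $q-1$. Equivalence of norms on $\mathcal P$, after scaling, gives points $t_-\in[-3,-2]$ and $t_+\in[2,3]$ with
$$w^{(j)}(t_\pm)=O(\mu^{q-j})\qquad(0\le j<q).\tag{17}$$

Let $I_i=[t_-,t_+]$, and subtract from $w$ its $L^2(I_i)$-projection onto $\mathcal P$. The coefficients of the projection are $O(\mu^q)$, so (17) persists. Now $w\perp\mathcal P$ on $I_i$. Also $\int_{I_i}w^2\ge\mu^{2q}$, because $I_i\supset[-1,1]$.

**Constructing the replacement.** For a constant $M\ge1$, let $v$ vanish on $[t_-+M\mu,\ t_+-M\mu]$. On each of the two remaining pieces, let $v$ be the Hermite polynomial of degree less than $2q$ whose derivatives of orders $0,\dots,q-1$ agree with those of $w$ at $t_\pm$ and vanish at the inner end. By (17) and scaling,
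$$v=O(M^{q-1}\mu^q),\qquad v^{(q)}=O(1/M).$$
Fix $M$ so that $|v^{(q)}|\le1/4$. Then $\int|v|=O(\mu^{q+1})$ and $\int v^2=O(\mu^{2q+1})$.

Add to $v$ the function $(t-t_-)^q(t_+-t)^qP(t)$, with $P\in\mathcal P$ chosen to make the sum orthogonal to $\mathcal P$. The Gram matrix of this linear system is uniformly positive definite, so $P$ has coefficients $O(\mu^{q+1})$. For sufficiently small $\mu$, the corrected $v$ satisfies $|v^{(q)}|\le1/2$ and $\int v^2\le\mu^{2q}/2$.

Put $\zeta_i=v-w$. Properties (a)–(c) hold by construction, and
$$\int_{I_i}(2w\zeta_i+\zeta_i^2)=\int_{I_i}v^2-\int_{I_i}w^2\le-\mu^{2q}/2 .$$
Scaling back gives (d). ∎
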